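# MINIMAX RATES FOR PARTIAL SUFFICIENT DIMENSION REDUCTION WITH MANY SUBPOPULATIONS

Claude

*Autonomous unpublished manuscript*

We determine how accurately the partial central subspace can be estimated from $n$ observations when the categorical predictor has $C$ levels, for all $n$ and $C$. Dimensions are fixed and the response is sliced. Each level has its own unknown, compactly supported predictor density and its own unknown link, both Hölder of order $s>1$. We assume neither linearity nor a common covariance. We do assume coverage on average over the levels and, when $C>n$, level probabilities of order at most $1/C$. If the subspace has dimension $d$, and $q\ge0$ continuous predictors are also kept out of the reduction, the minimax rate is $n^{-1/2}+(C/n^2+C^3/n^4)^{2s/(4s+d+q)}$, capped at one. Thus root-$n$ estimation is possible exactly when $C=O(n^{1-(d+q)/(4s)})$, and uniformly consistent estimation exactly when $n/C^{3/4}\to\infty$. If the categorical predictor is independent of the others, as in a randomized experiment, and $4s\ge d+q$, the rate improves to $n^{-1/2}+C^{1/2}/n$, again capped at one.

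*Key words and phrases.* Partial central subspace, categorical predictor, incidental parameters, minimax rate, $U$-statistic.

**1. Introduction.** Many regressions involve quantitative predictors $\mathbf X\in\mathbb R^p$ together with a categorical predictor $W$, whose $C$ levels divide the population into subpopulations. *Partial sufficient dimension reduction* [Chiaromonte, Cook and Li (2002)] looks for a few linear combinations $\mathbf B'\mathbf X$ that can replace $\mathbf X$ in all subpopulations at once. The way the response depends on these combinations is free to change with $W$. The smallest such $\mathrm{Span}(\mathbf B)$ is the *partial central subspace*.

Chiaromonte, Cook and Li estimated this subspace by extending sliced inverse regression [Li (1991)], under a linearity condition and a common covariance for the predictors. Later work removed the common covariance [Wen and Cook (2007)], adapted other moment methods [Li, Cook and Chiaromonte (2003), Shao, Cook and Weisberg (2009)] and allowed continuous predictors to be kept out of the reduction [Feng, Wen, Yu and Zhu (2013)]. For categorical $W$, the large sample theory in this literature holds $C$ fixed. In a single population, linearity can be avoided by estimating the unknown functions nonparametrically [Xia, Tong, Li and Zhu (2002), Ma and Zhu (2012)].

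The number of levels is often large, however. It may count households or clinics, and it grows exponentially when several factors are crossed. Every level brings its own unknown regression and predictor distribution, and once $C$ is comparable to $n$ a typical level has too few observations for estimating either. This is an infinite-dimensional version of the problem of Neyman and Scott (1948). Ignoring $W$ does not help, because the marginal regression can both gain and lose directions. We therefore ask how many levels a sample can support, and how much is lost through dependence between $\mathbf X$ and $W$.

We answer both questions for the smooth, fixed-dimensional class described in Section 2.1. Let $s>1$ be the smoothness of the links and densities, $d$ the dimension of the subspace and $q$ the number of continuous predictors kept out of the reduction. Under average coverage, and a balance condition needed only for $C>n$, the minimax risk has order

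$$\delta(n,C)=\min\left\{1,\ \frac1{\sqrt n}+\left(\frac{C}{n^2}+\frac{C^3}{n^4}\right)^{\gamma}\right\},\qquad \gamma=\frac{2s}{4s+d+q}. \tag{1}$$

In particular, the subspace can be recovered from far fewer observations than there are levels. When $W$ is randomized and $4s\ge d+q$, the nonparametric exponent disappears, and the sample size needed for consistency drops from $C^{3/4}$ to $C^{1/2}$.

Several ideas we use come from other problems. Exponents of this type arise for quadratic and bilinear functionals [Bickel and Ritov (1988), Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)], and we borrow from the latter paper the device of perturbing two nuisance functions with correlated signs. A variance term $C/n^2$ appears in treatment effect estimation with discrete covariates [Zeng, Balakrishnan, Han and Kennedy (2024)]. Canonne, Diakonikolas, Kane and Stewart (2018) test conditional independence of discrete variables from strata with at least four observations, and match three moments in their lower bound. For linear models, two observations per group can reveal a shared subspace [Kong et al. (2020), Duchi, Feldman, Hu and Talwar (2022)]. To our knowledge, no minimax rate has been published for the partial central subspace with a growing number of unknown links and designs. The main new step in our lower bound is to make the smoothness obstruction and the moment obstruction hold simultaneously.

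Section 2 defines the class of regressions and gives an example. Section 3 states the rates, Section 4 develops an estimator that attains them and Section 5 discusses their limits. All proofs are in the Appendix.

**2. Partial dimension reduction.** Besides $\mathbf X$ and $W\in\{1,\dots,C\}$, we allow a continuous vector $\mathbf Z\in\mathbb R^q$ that is not to be reduced. The case $q=0$ is the original one. Write $\mathbf V=(\mathbf X,\mathbf Z)$ and $\pi_w=\Pr(W=w)$. The response is cut into $H\ge2$ fixed slices, and $\mathbf Y$ denotes the vector of slice indicators. The partial central subspace is the intersection of all $\mathcal S\subseteq\mathbb R^p$ for which

$$\mathbf Y\perp\!\!\!\perp\mathbf X\mid(\mathbf P_{\mathcal S}\mathbf X,\mathbf Z,W), \tag{2}$$

provided the intersection also satisfies (2). Here $\mathbf P_{\mathcal S}$ is the orthogonal projection on $\mathcal S$.

2.1. *The class of regressions.* Fix $p,q,H$, an integer $1\le d<p$ and numbers $s>1$, $M>0$, $\lambda>0$. Put $D=d+q$. Let $\underline s$ be the largest integer smaller than $s$. The Hölder norm $\|f\|_s$ is the maximum of the sup-norms of the partial derivatives of order at most $\underline s$ and the $(s-\underline s)$-Hölder seminorms of those of order $\underline s$. For matrices, $\|\cdot\|$ is the Frobenius norm.

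Let $\mathcal P(n,C)$ consist of the distributions for which the following hold, with some $p\times d$ matrix $\mathbf B$ having orthonormal columns:

(a) Given $W=w$, $\mathbf V$ has a density $f_w$ on $\mathbb R^{p+q}$ that vanishes outside the unit ball, and $\|f_w\|_s\le M$.

(b) $\mathrm E(\mathbf Y|\mathbf V,W=w)=g_w(\mathbf B'\mathbf X,\mathbf Z)$, where $g_w:\mathbb R^D\to\mathbb R^H$ and $\|g_w\|_s\le M$.

(c) With $\nabla g_w$ the $H\times d$ Jacobian in the first argument, evaluated at $(\mathbf B'\mathbf x,\mathbf z)$,

$$\sum_w\pi_w\mathbf G_w\succeq\lambda\mathbf I_d,\qquad \mathbf G_w=\int\nabla g_w'\nabla g_w\,f_w\,d\mathbf v. \tag{3}$$

(d) If $C>n$, then $\max_w\pi_w\le M/C$.

Condition (c) is a quantitative coverage condition. It is imposed only on average, so a level may carry some of the directions or none. The supports of the $f_w$ need not overlap, and for $C\le n$ the level probabilities are unrestricted.

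In this class the partial central subspace exists and equals $\mathrm{Span}(\mathbf B)$. Indeed, (b) gives (2) for $\mathrm{Span}(\mathbf B)$. If $\mathcal S$ satisfies (2) and $\mathbf a\perp\mathcal S$, then $\nabla g_w\mathbf B'\mathbf a=0$ on the open set $\{f_w>0\}$ whenever $\pi_w>0$, and (c) forces $\mathbf B'\mathbf a=0$. If the unsliced response also satisfies (2) with $\mathrm{Span}(\mathbf B)$, it has the same partial central subspace.

2.2. *Illustration: eight subpopulations.* Take $q=0$ and a binary response $T=\pm1$. Let $f_0$ be a smooth, spherically symmetric density supported in the unit ball, and let $A_0(\mathbf x)=x_1/4$ and $A_1(\mathbf x)=x_2/4$. Index eight equally likely levels by $e\in\{0,1\}$ and $\sigma,\sigma'\in\{-1,1\}$. For $i=0,1$, define regression $i$ through the within-level joint density

$$\tfrac12f_0(\mathbf x)\big\{1+\sigma'A_e(\mathbf x)+\tfrac12\sigma T\,\mathrm{Ind}(e=i)\big\}. \tag{4}$$

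The mean of $T$ given $\mathbf x$ is $\sigma\,\mathrm{Ind}(e=i)/\{2+2\sigma'A_i(\mathbf x)\}$. The two partial central subspaces are therefore the first and the second coordinate axes.

Now draw a level at random and take $k$ observations from it, without being told $(e,\sigma,\sigma')$. Their density is the average of a product of $k$ copies of (4). A term of this product survives only if it contains $\sigma$ and $\sigma'$ an even number of times each. Terms without $\sigma$ do not involve $i$, and terms without $\sigma'$ involve it only through $\Pr(e=i)=1/2$. So for $k\le3$ the two orthogonal subspaces cannot be told apart. When levels are sparsely sampled, those observed at least four times may hold all the information.

**3. Minimax rates.** For an iid sample of size $n$, define

$$\mathcal R(n,C)=\inf_{\hat{\mathcal S}}\ \sup_{\mathcal P(n,C)}\mathrm E\|\mathbf P_{\hat{\mathcal S}}-\mathbf B\mathbf B'\|.$$

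The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the fixed parameters of the class, and never on $n$ or $C$. Lower bounds require a class that is not too small. We call the class *rich* if $M\ge M_0$ and $\lambda\le\lambda_0$, where the positive constants $M_0,\lambda_0$ depend only on $p,q,s$ and are fixed in the Appendix.

3.1. *Observational subpopulations.* Our main result places no restriction on the dependence between $\mathbf V$ and $W$.

THEOREM 3.1. *Under* (a)–(d), $\mathcal R(n,C)\lesssim\delta(n,C)$ *for all* $n,C\ge1$, *with* $\delta(n,C)$ *as in* (1). *If the class is rich, then* $\mathcal R(n,C)\asymp\delta(n,C)$.

There are four regimes, the first of which is absent when $4s<D$:

$$\mathcal R(n,C)\asymp\begin{cases}n^{-1/2},& C\le n^{1-D/(4s)},\\ (C/n^2)^\gamma,& n^{1-D/(4s)}\le C\le n,\\ (C^3/n^4)^\gamma,& n\le C\le n^{4/3},\\ 1,& n^{4/3}\le C.\end{cases}$$

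For equally likely levels, $n^2/C$ is the order of the number of pairs of observations sharing a level, and $n^4/C^3$ is that of the number of quadruples. The exponent $\gamma$ does not involve $p$. For example, with $d=1$, $q=0$ and $s=2$, up to $n^{7/8}$ levels can be included at no cost in rate, and the rate at $C=n$ is $n^{-4/9}$. No finite smoothness gives root-$n$ estimation when the average level size stays bounded.

3.2. *Randomized subpopulations.* Chiaromonte, Cook and Li single out designed experiments, where $W$ is a randomly assigned treatment. Let $\mathcal R_{\rm ind}(n,C)$ be the minimax risk over the members of $\mathcal P(n,C)$ with $W\perp\!\!\!\perp\mathbf V$. The common density of $\mathbf V$ remains unknown.

THEOREM 3.2. *Suppose* $4s\ge d+q$. *Then, for all* $n,C\ge1$,

$$\mathcal R_{\rm ind}(n,C)\lesssim\min\{1,\ n^{-1/2}+C^{1/2}/n\}.$$

*If the class is rich, the reverse inequality also holds.*

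Under randomization, root-$n$ estimation extends to $C=O(n)$ and consistency to $C=o(n^2)$. The gap between the two theorems is the cost of unknown dependence between the quantitative and the categorical predictors.

3.3. *The structural dimension.* In the observational class, finding $d$ has the same threshold as estimating the subspace consistently.

PROPOSITION 3.3. *Let* $p\ge3$, *let the classes be rich and let* $C=C_n$ *with* $n\to\infty$. *There is an estimator with* $\Pr(\hat d\ne d)\to0$, *uniformly over the union of the classes* $\mathcal P(n,C)$ *for* $d=1,\dots,p-1$, *if and only if* $n^4/C^3\to\infty$.

**4. Estimation from quartets.** The estimator averages functions of four observations from the same level. It does not need an accurate estimate of any individual $f_w$ or $g_w$.

Let $\varphi$ be an infinitely differentiable density supported in the unit ball of $\mathbb R^{p+q}$, and put $\varphi_b(\mathbf v)=b^{-p-q}\varphi(\mathbf v/b)$. For observations $i$ and $j$, define the $H\times p$ matrix

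$$\boldsymbol\Omega_{ij}(\mathbf v)=\mathbf Y_i\big\{\varphi_b(\mathbf v-\mathbf V_j)\nabla_{\mathbf x}\varphi_b(\mathbf v-\mathbf V_i)-\varphi_b(\mathbf v-\mathbf V_i)\nabla_{\mathbf x}\varphi_b(\mathbf v-\mathbf V_j)\big\}'.$$

Within level $w$ its mean is close to $f_w^2\nabla g_w\mathbf B'$. The density weighting avoids random denominators, as in Powell, Stock and Stoker (1989). A first approximation to the subspace comes from

$$\boldsymbol\Phi=\int\boldsymbol\Omega_{12}(\mathbf v)'\boldsymbol\Omega_{34}(\mathbf v)\,d\mathbf v, \tag{5}$$

a version of the outer product of gradients [Xia, Tong, Li and Zhu (2002)]. The bandwidth $b$ will be a constant, which is why smoothing in $p+q$ dimensions does not affect the rate.

To refine this approximation, let $(\mathbf B_0,\mathbf Q_0)$ be an orthogonal $p\times p$ matrix whose first block has $d$ columns. Nearby subspaces are spanned by $\mathbf B_\Gamma=\mathbf B_0+\mathbf Q_0\boldsymbol\Gamma$, where $\boldsymbol\Gamma$ is $(p-d)\times d$. Let $\kappa$ be a bounded, even, compactly supported function on $\mathbb R^D$, with integral one and vanishing moments of orders $1,\dots,\underline s$. Form the twicing kernel $K=2\kappa-\kappa*\kappa$ [see Newey, Hsieh and Robins (2004)], put $K_h=h^{-D}K(\cdot/h)$ and define

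$$\boldsymbol\Psi_\Gamma=K_h\big(\mathbf B_\Gamma'(\mathbf X_1-\mathbf X_2),\mathbf Z_1-\mathbf Z_2\big)\,\mathbf Q_0'(\mathbf X_1-\mathbf X_2)\,\mathbf Y_1'\{\boldsymbol\Omega_{34}(\mathbf V_1)+\boldsymbol\Omega_{34}(\mathbf V_2)\}\mathbf B_0. \tag{6}$$

Observations 1 and 2 are matched on the candidate reduction and detect dependence that it has missed. Observations 3 and 4 supply the direction of the level's gradient, so that contributions from different levels do not cancel.

For a probability vector $\nu$ on the levels, let $\mathrm E_\nu$ denote expectation when a level is drawn from $\nu$ and four independent observations are drawn from that level. Put $\alpha=\min(1,s-1)$. The next proposition describes the means of (5) and (6).

PROPOSITION 4.1. *Assume* (a), (b) *and* $\sum_w\nu_w\mathbf G_w\succeq\lambda_1\mathbf I_d$ *with* $\lambda_1>0$. *There are positive constants* $c_1,c_2,c_3$, *depending only on* $p,q,H,s,M,\lambda_1$, *and a constant* $c(b)$ *depending also on* $b$, *such that for* $b,h\in(0,1]$:

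(i) $\|\mathrm E_\nu\boldsymbol\Phi-\mathbf B\boldsymbol\Lambda\mathbf B'\|\le c_3b^\alpha$ *for a symmetric matrix* $\boldsymbol\Lambda\succeq c_1\mathbf I_d$.

(ii) *If* $\mathrm{Span}(\mathbf B)=\mathrm{Span}(\mathbf B_{\Gamma^*})$, $\|\boldsymbol\Gamma^*\|\le1$, $\|\boldsymbol\Gamma\|\le1$ *and* $\boldsymbol\Delta=\boldsymbol\Gamma^*-\boldsymbol\Gamma$, *then*

$$\|\mathrm E_\nu\boldsymbol\Psi_\Gamma-\mathcal L\boldsymbol\Delta\|\le c_3(b^\alpha+\|\boldsymbol\Delta\|^\alpha)\|\boldsymbol\Delta\|+c(b)h^{2s},$$

*where* $\mathcal L$ *is a self-adjoint operator, possibly depending on* $\boldsymbol\Gamma$, *with spectrum in* $[c_1,c_2]$.

4.1. *The algorithm and its risk.* Let $n_w$ be the number of observations at level $w$. Group them, in sample order, into $L_w=\lfloor n_w/4\rfloor$ quartets. Let $L=\sum_wL_w$, and let $C_*$ be the number of levels with $L_w\ge1$.

Assign each quartet independently to stage $j\ge0$ with probability $\theta_j=(j+2)^{-2}$, discarding it with the remaining probability. Suppose stage $j$ receives $L_{wj}$ quartets from level $w$, and $L_{\cdot j}$ in all. To form the *stage $j$ average* of (5) or (6), first average it over all ordered quadruples of distinct observations among the $4L_{wj}$ from level $w$. Then combine the levels with weights $\nu_{wj}=L_{wj}/L_{\cdot j}$. An empty average is zero.

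Let $\hat{\boldsymbol\Phi}$ be the symmetric part of the stage 0 average of (5). Let $\hat d$ be the number of its eigenvalues exceeding $c_1/2$, and take the corresponding eigenvectors as $\mathbf B_0$. If $\hat d$ is $0$ or $p$, stop. Otherwise use $\hat d$ in place of $d$ and set

$$h=(C_*/L^2)^{1/(4s+D)},\qquad \varrho=1-\frac{c_1}{2c_2},\qquad j_0=\left\lceil\frac{\log L}{\log(1/\varrho)}\right\rceil.$$

Starting from $\boldsymbol\Gamma_{j_0}=0$, compute

$$\boldsymbol\Gamma_{j-1}=\mathrm{Proj}_\varepsilon\big(\boldsymbol\Gamma_j+c_2^{-1}\hat{\boldsymbol\Psi}_j\big),\qquad j=j_0,\dots,1. \tag{7}$$

Here $\hat{\boldsymbol\Psi}_j$ is the stage $j$ average of (6) at $\boldsymbol\Gamma_j$, and $\mathrm{Proj}_\varepsilon$ is the projection on the Frobenius ball of radius $\varepsilon$. The estimate is $\hat{\mathcal S}=\mathrm{Span}(\mathbf B_0+\mathbf Q_0\boldsymbol\Gamma_0)$. The last updates receive the most data, which keeps logarithms out of the risk.

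PROPOSITION 4.2. *Assume* (a) *and* (b), *and condition on the labels* $W_1,\dots,W_n$. *Suppose* $L\ge1$ *and* $\sum_wL_w\mathbf G_w\succeq\lambda_*L\,\mathbf I_d$ *with* $\lambda_*>0$. *Take* $c_1,c_2$ *from Proposition* 4.1 *with* $\lambda_1=\lambda_*/4$. *There are constants* $b$ *and* $\varepsilon$ *for which*

$$\Pr(\hat d\ne d)\lesssim L^{-1/2},\qquad \mathrm E\|\mathbf P_{\hat{\mathcal S}}-\mathbf B\mathbf B'\|\lesssim L^{-1/2}+(C_*/L^2)^\gamma.$$

*All constants depend only on* $p,q,H,s,M,\lambda_*$.

Because the result is conditional on the labels, it also covers studies in which the level sizes are fixed by design.

4.2. *Borrowing observations under randomization.* Neither (5) nor (6) uses $\mathbf Y_2$ or $\mathbf Y_4$. When $W\perp\!\!\!\perp\mathbf V$, observations 2 and 4 may therefore come from any level.

In that case, group the first $\lfloor n/2\rfloor$ observations into within-level pairs, and let $L$ be the number of pairs. The other $\lceil n/2\rceil$ observations form a pool. Assign pairs and pool members to stages as before. At each stage, average over all choices of a pair for positions $(1,3)$ and of two distinct pool members for positions $(2,4)$. The rest of the algorithm is unchanged, with $C_*$ replaced by 1. This version attains the rate in Theorem 3.2.

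**5. Discussion.** The results separate the effect of having many levels from the effect of dependence between the levels and the other predictors. When $4s\ge d+q$, many randomized levels add only the term $C^{1/2}/n$. Unknown dependence introduces a nonparametric exponent and, for $C>n$, replaces pairs by quadruples.

Two assumptions in the upper bounds are easily relaxed. Compact support can be avoided by multiplying (5) and (6) by $\prod_{i=1}^4\varpi(\mathbf V_i)$, where $\varpi\ge0$ is smooth and supported in the unit ball. The proofs then apply with $\varpi f_w$ in place of $f_w$, provided (c) holds with this weight. Condition (d) can be replaced by $\pi_w\le M\bar\pi_w$ for a known probability vector $\bar\pi$. Splitting level $w$ at random into $\lceil C\bar\pi_w\rceil$ sublevels gives at most $2C$ levels, each of probability at most $M/C$.

Other questions are not settled here. We have not found the rate for $C>n$ when nothing is known about the level probabilities, nor the rate when densities and links differ in smoothness. The tuning constants use $s$, $M$ and $\lambda$, and we give no adaptive procedure, limit distribution or efficiency result. Finally, the constants may grow rapidly with $p$. The algorithm establishes what is attainable, and we have not studied its numerical performance.

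## APPENDIX

PROOF OF PROPOSITION 4.1. In this proof, hidden constants do not depend on $b$ unless we say so.

*Density weighting.* Let $\mathbf G_w^\eta$ be the integral in (3) restricted to $\{f_w\ge\eta\}$. Since $\|\mathbf G_w-\mathbf G_w^\eta\|\lesssim\eta$, we can fix $\eta>0$ so that

$$\sum_w\nu_w\mathbf G_w^\eta\succeq\tfrac12\lambda_1\mathbf I_d. \tag{8}$$

Fix a level and drop its subscript. Put $\mu(\mathbf v)=g(\mathbf B'\mathbf x,\mathbf z)$ and $r=f\mu$, so that $\|r\|_s\lesssim1$. The functions $f$, $r$ and their first derivatives are bounded and $\alpha$-Hölder. Hence, uniformly in $\mathbf v$,

$$\boldsymbol\omega:=\mathrm E\boldsymbol\Omega_{34}=(\varphi_b*f)(\varphi_b*\nabla_{\mathbf x}r)-(\varphi_b*r)(\varphi_b*\nabla_{\mathbf x}f)'=f^2\nabla g\,\mathbf B'+O(b^\alpha). \tag{9}$$

Also, $\boldsymbol\omega$ vanishes outside the ball of radius 2, and $\|\boldsymbol\omega\|_s$ is bounded by a constant depending on $b$.

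Within the level, $\mathrm E\boldsymbol\Phi=\int\boldsymbol\omega'\boldsymbol\omega$. Part (i) follows from (8) and (9), with

$$\boldsymbol\Lambda=\sum_w\nu_w\int f_w^4\nabla g_w'\nabla g_w\succeq\eta^3\sum_w\nu_w\mathbf G_w^\eta.$$

*Smoothing bias.* Put $\mathbf N=\mathbf Q_0-\mathbf B_0\boldsymbol\Gamma'$. Then $\mathbf B_\Gamma'\mathbf N=0$ and $\mathbf Q_0'\mathbf N=\mathbf I$. The change of variables $\mathbf x=\mathbf B_0\mathbf u+\mathbf N\mathbf y$ has unit Jacobian, and $\mathbf u=\mathbf B_\Gamma'\mathbf x$. For $F$ supported in the unit ball, define

$$\bar F(\mathbf u,\mathbf z)=\int F(\mathbf B_0\mathbf u+\mathbf N\mathbf y,\mathbf z)\,d\mathbf y.$$

This function has bounded support and $\|\bar F\|_s\lesssim\|F\|_s$.

Each entry of the within-level mean of (6) is a sum of a bounded number of terms $\pm\langle\bar F_1,K_h*\bar F_2\rangle$, with the $L^2$ inner product. Here $F_1$ is a coordinate of $r$ and $F_2$ is $f$, each possibly multiplied by a coordinate of $\mathbf x$ and an entry of $\boldsymbol\omega$. Since $\kappa$ is even,

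$$\langle\bar F_1,\bar F_2\rangle-\langle\bar F_1,K_h*\bar F_2\rangle=\langle\bar F_1-\kappa_h*\bar F_1,\ \bar F_2-\kappa_h*\bar F_2\rangle,$$

where $\kappa_h=h^{-D}\kappa(\cdot/h)$. By Taylor's formula each factor on the right is uniformly $O(h^s)$, with a constant depending on $b$.

Write $\mathbf v_y=(\mathbf x-\mathbf N\mathbf y,\mathbf z)$, so that $\langle\bar F_1,\bar F_2\rangle=\iint F_1(\mathbf v)F_2(\mathbf v_y)\,d\mathbf y\,d\mathbf v$. Up to an error $c(b)h^{2s}$, the within-level mean of (6) is thus

$$\iint\mathbf y\,\mu(\mathbf v)'\{\boldsymbol\omega(\mathbf v)+\boldsymbol\omega(\mathbf v_y)\}\mathbf B_0\,f(\mathbf v)f(\mathbf v_y)\,d\mathbf y\,d\mathbf v.$$

Substituting $(\mathbf v_y,-\mathbf y)$ for $(\mathbf v,\mathbf y)$ in the second summand turns this into

$$\iint\mathbf y\,\{\mu(\mathbf v)-\mu(\mathbf v_y)\}'\boldsymbol\omega(\mathbf v)\mathbf B_0\,f(\mathbf v)f(\mathbf v_y)\,d\mathbf y\,d\mathbf v. \tag{10}$$

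The integrand vanishes unless $|\mathbf v|\le1$ and $|\mathbf y|\le2$.

*Linearization.* We have $\mathbf B=\mathbf B_{\Gamma^*}\mathbf R$ with $\mathbf R=\mathbf B_0'\mathbf B$. The singular values of $\mathbf R$ are at least $2^{-1/2}$, and $\mathbf B'\mathbf N=\mathbf R'\boldsymbol\Delta'$. With $\mathbf J=\nabla g\,\mathbf R'$, Taylor's formula and (9) give

$$\mu(\mathbf v)-\mu(\mathbf v_y)=\mathbf J\boldsymbol\Delta'\mathbf y+O(\|\boldsymbol\Delta\|^{1+\alpha}),\qquad\boldsymbol\omega\mathbf B_0=f^2\mathbf J+O(b^\alpha).$$

So (10) equals $\mathcal L_w\boldsymbol\Delta+O\{(b^\alpha+\|\boldsymbol\Delta\|^\alpha)\|\boldsymbol\Delta\|\}$, where for any $(p-d)\times d$ matrix $\mathbf U$

$$\mathcal L_w\mathbf U=\iint\mathbf y\mathbf y'\mathbf U\mathbf J'\mathbf J\,f(\mathbf v)^3f(\mathbf v_y)\,d\mathbf y\,d\mathbf v.$$

This operator is self-adjoint and uniformly bounded. Where $f(\mathbf v)\ge\eta$, the Lipschitz property gives $f(\mathbf v_y)\ge\eta/2$ for $|\mathbf y|\le c\eta$. Therefore

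$$\langle\mathbf U,\mathcal L_w\mathbf U\rangle=\iint|\mathbf J\mathbf U'\mathbf y|^2f(\mathbf v)^3f(\mathbf v_y)\,d\mathbf y\,d\mathbf v\gtrsim\mathrm{trace}(\mathbf U\mathbf R\mathbf G_w^\eta\mathbf R'\mathbf U').$$

Taking $\mathcal L=\sum_w\nu_w\mathcal L_w$ and using (8) proves (ii). □

PROOF OF PROPOSITION 4.2.

*Allocation to stages.* The sums $L_{\cdot j}$ and $\sum_wL_{wj}\mathbf G_w$ have means $\theta_jL$ and $\theta_j\sum_wL_w\mathbf G_w$, and their entries have variances $O(\theta_jL)$. By Chebyshev's inequality,

$$\theta_jL/2\le L_{\cdot j}\le2\theta_jL,\qquad\sum_w\nu_{wj}\mathbf G_w\succeq\tfrac14\lambda_*\mathbf I_d,\qquad j=0,\dots,j_0, \tag{11}$$

except on an event of probability $\lesssim(j_0+2)^3/L\lesssim L^{-1/2}$. The loss is bounded, so we may condition on an allocation satisfying (11). The stages then use independent data.

*The initial estimate.* Choose $\varepsilon\le1$ with $c_3(2\varepsilon)^\alpha\le c_1/4$. For fixed $b$ the function (5) is bounded, so $\hat{\boldsymbol\Phi}$ has variance $O(1/L)$. Outside an event of probability $O(1/L)$ we then have

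$$\|\hat{\boldsymbol\Phi}-\mathbf B\boldsymbol\Lambda\mathbf B'\|\le2c_3b^\alpha.$$

If $c_3b^\alpha\le c_1/8$, Weyl's inequality gives $\hat d=d$ and shows that the discarded eigenvalues are at most $2c_3b^\alpha$ in absolute value. Multiplying the matrix in the last display by $\mathbf Q_0'$ gives $c_1\|\mathbf Q_0'\mathbf B\|\le2(1+\sqrt p)c_3b^\alpha$. We can thus fix $b$ so small that $\boldsymbol\Gamma^*=\mathbf Q_0'\mathbf B(\mathbf B_0'\mathbf B)^{-1}$ exists and has norm at most $\varepsilon$. Condition on such an initial estimate.

*Variance of an update.* The norm of (6) is at most a constant times the absolute value of its kernel factor, and $(\mathbf B_\Gamma'\mathbf X,\mathbf Z)$ has a bounded density in every level. Hence (6) has second moment $O(h^{-D})$, and its conditional mean given any one observation is bounded.

In an average over ordered quadruples from $m$ observations, a fraction $O(1/m)$ of the pairs of terms share exactly one observation, and a fraction $O(1/m^2)$ share more. Its variance is therefore $O(1/m+h^{-D}/m^2)$. Summing over levels, conditionally on $\boldsymbol\Gamma_j$,

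$$\mathrm E\|\hat{\boldsymbol\Psi}_j-\mathrm E\hat{\boldsymbol\Psi}_j\|^2\lesssim\frac1{L_{\cdot j}}+\frac{C_*h^{-D}}{L_{\cdot j}^2}\lesssim\theta_j^{-2}\Big(\frac1L+\frac{C_*h^{-D}}{L^2}\Big). \tag{12}$$

By the choice of $h$, $C_*h^{-D}/L^2=h^{4s}$.

*The recursion.* Let $e_j=\mathrm E\|\boldsymbol\Gamma_j-\boldsymbol\Gamma^*\|$. The projection in (7) does not increase the distance to $\boldsymbol\Gamma^*$, and $\mathbf I-\mathcal L/c_2$ has operator norm at most $1-c_1/c_2$. Proposition 4.1(ii), the choices of $\varepsilon$ and $b$, and (12) give

$$e_{j-1}\le\varrho e_j+c\,(j+2)^2(L^{-1/2}+h^{2s}).$$

Since $\varrho^{j_0}\le1/L$ and $\sum_j\varrho^{j-1}(j+2)^2<\infty$, we obtain $e_0\lesssim L^{-1/2}+h^{2s}$. Finally, $h^{2s}=(C_*/L^2)^\gamma$, and the projection on $\mathrm{Span}(\mathbf B_\Gamma)$ is a Lipschitz function of $\boldsymbol\Gamma$. □

LEMMA A.1. *Assume* (a)–(d). *Let* $k\in\{2,4\}$ *and* $\max(k,n/3)\le n'\le n$. *Compute* $L_w=\lfloor n_w/k\rfloor$ *and* $L=\sum_wL_w$ *from* $n'$ *observations, and put* $\bar n=n\min(1,n/C)^{k-1}$. *There is a constant* $\lambda_*>0$ *such that, with probability* $1-O(1/\bar n)$,

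$$L\asymp\bar n\qquad\text{and}\qquad\sum_wL_w\mathbf G_w\succeq\lambda_*L\,\mathbf I_d.$$

PROOF. Since $L_w\asymp n_w\mathrm{Ind}(n_w\ge k)$,

$$\mathrm EL_w\asymp n'\pi_w\Pr\{\mathrm{Bin}(n'-1,\pi_w)\ge k-1\}\asymp n\pi_w\min(1,n\pi_w)^{k-1}.$$

Thus $\mathrm EL\lesssim\bar n$, using (d) if $C>n$. The levels with $\pi_w<c/C$ have total probability at most $c$. For a small constant $c$, removing them leaves (c) valid with $\lambda/2$. Every other level has $\mathrm EL_w\gtrsim\pi_w\bar n$, so $\sum_w(\mathrm EL_w)\mathbf G_w\succeq c'\bar n\mathbf I_d$.

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. Apply it to $\sum_wa_wL_w$ with $|a_w|\le1$. Resampling a label changes this sum by at most 2, and only if the old or the new label occurs at least $k-1$ times among the others. The variance is therefore $\lesssim\mathrm EL\lesssim\bar n$.

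Now apply Chebyshev's inequality to $L$ and to the entries of $\sum_wL_w\mathbf G_w$. With probability $1-O(1/\bar n)$, we get $L\lesssim\bar n$ and $\sum_wL_w\mathbf G_w\succeq c'\bar n\mathbf I_d/2$. The $\mathbf G_w$ are bounded, so the latter also gives $L\gtrsim\bar n$. □

PROOF OF THE UPPER BOUNDS IN THEOREMS 3.1 AND 3.2. The bounds are trivial when $\bar n$ is below a fixed constant, so suppose it is large.

For Theorem 3.1, combine Lemma A.1 for $k=4$ with Proposition 4.2 and $C_*\le\min(C,L)$. The risk is at most a constant times

$$\bar n^{-1/2}+\{\min(C,\bar n)/\bar n^2\}^\gamma.$$

If $C\le n$, then $\bar n=n$ and this is $n^{-1/2}+(C/n^2)^\gamma$. If $C>n$, then $\bar n=n^4/C^3$, and the bound is at most $2\bar n^{-\gamma}$ because $\gamma<1/2$.

For Theorem 3.2, use the estimator of Section 4.2 and Lemma A.1 for $k=2$. Since all $f_w$ coincide, the stage averages have the means described in Proposition 4.1. Add to (11) the requirement that the stage $j$ pool have size $m_j\ge\max(2,\theta_jL/2)$. This does not change the order of the failure probability.

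Two terms of a stage average have bounded covariance if they share only the pair, or only pool members, because one of $\mathbf V_1,\mathbf V_2$ is then integrated out. If they share both, the covariance is $O(h^{-D})$. The variance is thus at most a constant times

$$\frac1{L_{\cdot j}}+\frac1{m_j}+\frac{h^{-D}}{L_{\cdot j}m_j},$$

which gives (12) with $C_*=1$. The same count gives variance $O(1/L)$ for $\hat{\boldsymbol\Phi}$. The rest of the proof of Proposition 4.2 is unchanged and yields the risk bound $\bar n^{-1/2}+\bar n^{-2\gamma}$, with $\bar n=\min(n,n^2/C)$. The condition $4s\ge D$ is equivalent to $2\gamma\ge1/2$. □

PROOF OF THE LOWER BOUNDS IN THEOREMS 3.1 AND 3.2.

*Reduction to testing.* We use two slices, coded as $T=\pm1$. Write $\mathbf u=(x_1,\dots,x_d)'$ and $y=x_{d+1}$. For $0<\delta\le1$ and $i=0,1$, put

$$\tau_i(\mathbf v)=(u_1+i\delta y,\ u_2,\dots,u_d,\ \mathbf z)\in\mathbb R^D.$$

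These reductions correspond to subspaces $\mathcal S_0,\mathcal S_1$ whose projections are at distance $\gtrsim\delta$.

We construct pairs of priors such that prior $i$ gives probability at least $0.9$ to members of the class with subspace $\mathcal S_i$. Suppose the two mixture laws of the sample are within total variation distance $1/2$. The test that picks the subspace nearer to an estimate then errs with probability at least $1/4$ under one of the mixtures. It errs with probability at least $0.15$ under some member of the class, and so the minimax risk is $\gtrsim\delta$.

In each construction, the labels and predictors have the same joint law under both mixtures. Given them, the responses fall into independent blocks. Total variation is at most the Hellinger distance $\mathrm{Hel}$, whose square is subadditive over products. It therefore suffices to show that

$$\mathrm E\sum_{\rm blocks}\mathrm{Hel}^2\le1/4, \tag{13}$$

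where each summand compares the two conditional laws of a block.

*Common ingredients.* Let $f_0$ be a smooth, spherically symmetric density supported in the unit ball of $\mathbb R^{p+q}$. With $\beta=1/100$, let

$$A(\mathbf u,\mathbf z)=\beta(u_1+u_2^2+\dots+u_d^2).$$

Take a smooth $\chi$ supported in $[-1,1]^D$ with $\sum_{\ell\in\mathbb Z^D}\chi^2(\cdot-\ell)=1$. For $0<h\le1$ and independent fair signs $\zeta_\ell$, define

$$\xi(\tau)=\sum_\ell\zeta_\ell\,\chi(\tau/h-\ell).$$

Then $\mathrm E\xi=0$, $\mathrm E\xi^2=1$, $|\xi|\lesssim1$ and $\|\xi\|_s\lesssim h^{-s}$. Let $\tilde\xi$ be an independent copy. For a small constant $c_0$, put $a=c_0h^s$, $\delta=a^2/\beta$ and

$$\rho=1+a\,y\,\xi(\tau_0),\qquad A_0=A(\tau_0)+a\,\xi(\tau_0),\qquad A_1=A(\tau_1)+a\,\tilde\xi(\tau_1). \tag{14}$$

Choose $c_0$ so that $\delta\le h$ and $a|\xi|\le1/8$. Since $f_0$ is even in $y$, $f_0\rho$ is a density, and its Hölder norm is bounded.

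As a function of $\tau_i$ on the ball of radius 3, $A_i$ has bounded Hölder norm and $|A_i|\le1/4$. Links built from it are extended to $\mathbb R^D$ by a fixed smooth cutoff equal to one on the ball of radius 2, which contains $\tau_i(\mathbf V)$. Normalizing the basis of $\mathcal S_1$ only rescales one argument by a factor in $[1,\sqrt2]$.

The gradient of $A_i$ in its first $d$ arguments is $\beta(1,2u_2,\dots,2u_d)+O(c_0)$. For small $c_0$, its second moment matrix under $f_0$ is bounded below by a positive constant. These bounds are uniform in $h$ and in the signs. They determine $M_0\ge2$ and $\lambda_0$ for all three constructions below.

*Comparison of moments.* Call two points *close* if their values of $\tau_0$ are within $4h$ in sup-norm. For $\mathbf v_1,\dots,\mathbf v_k$ in the unit ball and $I\subseteq\{1,\dots,k\}$, put

$$m_i(I)=\mathrm E\Big[\prod_{l=1}^k\rho(\mathbf v_l)\prod_{l\in I}A_i(\mathbf v_l)\Big].$$

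We claim that, for a constant $c$,

$$|m_0(I)-m_1(I)|\le c^k\delta,\qquad\text{and}\quad m_0(I)=m_1(I)\ \text{ if no two points are close.} \tag{15}$$

At a single point, $\mathrm E\rho=1$ and

$$\mathrm E(\rho A_0)=A(\tau_0)+a^2y=A(\tau_1)=\mathrm E(\rho A_1).$$

Since $\delta\le h$, the values of (14) at points that are not close depend on disjoint sets of signs. This proves the second assertion.

For the first, replace $A_1$ by $A(\tau_0)+a\tilde\xi(\tau_0)$. This changes each factor by $O\{\delta(1+a/h)\}=O(\delta)$. Now expand the products into at most $4^k$ terms. A term that takes no random factor from the $\rho$'s, or none from the $A_i$'s, has the same expectation for $i=0$ and $i=1$. Every other term is $O(a^2)=O(\delta)$. This proves (15).

*First construction: random signs.* Here we omit the random fields and leave $\delta$ free. Let $W$ be uniform, let $f_w=f_0$ and let $\mathrm E(T|\mathbf v,w)=\sigma_wA(\tau_i)$, with independent fair signs $\sigma_w$. Then $W\perp\!\!\!\perp\mathbf V$, and the blocks are the levels.

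A level observed once has a fair response under both priors. A level observed $k\ge2$ times contributes $O(k\delta^2)$ to (13), by convexity of $\mathrm{Hel}^2$. The expected number of observations that share their level is at most $n\min(1,n/C)$. So (13) holds when $\delta$ is a small multiple of $\min\{1,n^{-1/2}+C^{1/2}/n\}$. This proves the lower bound in Theorem 3.2, and the term $n^{-1/2}$ in Theorem 3.1.

*Second construction: $C\le n$.* In this range $C^3/n^4\le C/n^2$, and we may assume $(C/n^2)^\gamma\ge n^{-1/2}$. Let $W$ be uniform and give each level an independent copy of (14). Under prior $i$, the level has density $f_0\rho$ and mean response $A_i$.

Join two observations if they share a level and are close. Different connected components involve disjoint sets of signs, so they serve as blocks. The responses in a component of size $k$ have conditional probabilities

$$2^{-k}\sum_I\Big(\prod_{l\in I}T_l\Big)\frac{m_i(I)}{m_i(\varnothing)}.$$

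These are at least $(3/8)^k$, and $m_0(\varnothing)=m_1(\varnothing)\ge(7/8)^k$. By (15), a singleton contributes nothing to (13), and a larger component contributes at most $c^k\delta^2$, for a new constant $c$.

Given the signs, the observations are iid and $\tau_0(\mathbf V)$ has a bounded density in every level. A given tree on $k$ given observations is therefore present with probability at most $(ch^D/C)^{k-1}$. There are $\binom nkk^{k-2}\le(3n)^k$ such trees. Hence the left side of (13) is at most

$$\delta^2\sum_{k\ge2}c^k(3n)^k(ch^D/C)^{k-1}\lesssim\delta^2n^2h^D/C,$$

provided $nh^D/C$ is below a small constant.

Take $h=\epsilon(C/n^2)^{1/(4s+D)}$. Our assumption gives $nh^D/C\le\epsilon^D$, and $\delta^2n^2h^D/C\lesssim\epsilon^{4s+D}$. For a small constant $\epsilon$, (13) holds and $\delta\asymp(C/n^2)^\gamma$.

*Third construction: $C>n$.* Now $C^3/n^4>C/n^2$. We may take $C$ larger than any fixed constant, since otherwise $n$ is bounded and the first construction suffices.

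We combine (14) with the example of Section 2.2. Under a reference product measure, each level independently draws the fields (14), a fair $e\in\{0,1\}$ and fair signs $\sigma,\sigma'$. Under hypothesis $i$, give the level the unnormalized density

$$F_{iw}(\mathbf v,T)=\tfrac12f_0\rho\,\big\{1+\sigma'A_e+\tfrac12\sigma T\,\mathrm{Ind}(e=i)\big\}. \tag{16}$$

Its total mass $t_w$ lies in $[3/4,5/4]$ and does not depend on $i$. With $t=\sum_wt_w$, let $(W,\mathbf V,T)$ have density $F_{iw}/t$. Then $\pi_w\le2/C$, the density $f_w=f_0\rho(1+\sigma'A_e)/t_w$ satisfies (a), and

$$\mathrm E(T|\mathbf v,w)=\frac{\sigma\,\mathrm{Ind}(e=i)}{2(1+\sigma'A_i)}.$$

This is a function of $\tau_i$, bounded by $2/3$, that satisfies (b). Every level with $e=i$ has $\mathbf G_w\succeq c\mathbf I_d$. So (c) holds whenever at least $C/4$ levels have $e=i$.

As the prior, take the reference measure reweighted in proportion to $t^n$. Changing $e$ at one level changes $t^n$ by a factor of at most $\{1+2/(3C)\}^n<2$. Each level therefore has $e=i$ with conditional probability at least $1/3$, given all other variables. The number of such levels stochastically dominates $\mathrm{Bin}(C,1/3)$, so (c) holds with prior probability tending to one as $C\to\infty$.

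The reweighting cancels the normalization $t^{-n}$ of the likelihood. Up to a constant that does not depend on $i$, the mixture density of the sample is

$$\prod_w\mathrm E\prod_{l:\,W_l=w}F_{iw}(\mathbf V_l,T_l),$$

with expectations under the reference measure. Summing over the responses removes $i$. Thus the labels and predictors have the same law under both mixtures, and the levels serve as blocks.

For a level with $k$ observations, averaging over $e,\sigma,\sigma'$ shows that its factor is $2^{-k}\prod_lf_0(\mathbf V_l)$ times

$$\sum_{|I|\ \rm even}\frac{m_0(I)+m_1(I)}2\ +\ \frac12\sum_{\substack{I\cap I'=\varnothing,\ I'\ne\varnothing\\ |I|,\,|I'|\ \rm even}}2^{-|I'|}\Big(\prod_{l\in I'}T_l\Big)m_i(I). \tag{17}$$

Because $m_0(\varnothing)=m_1(\varnothing)$, a term can depend on $i$ only when $I$ and $I'$ are both nonempty, which requires $k\ge4$. By (15), it also requires a close pair. The conditional probabilities of the responses equal $2^{-k}$ times (17) divided by its first sum. That sum is at least $2^{-k}$, and the probabilities are at least $6^{-k}$. Hence a level contributes at most $c^k\delta^2$ to (13), and contributes nothing unless $k\ge4$ and it contains a close pair.

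Conditionally on the parameters, the expected number of levels with $k$ observations and a close pair is $\lesssim C\binom nk(2/C)^kk^2h^D$. As $n<C$, the left side of (13) is at most a constant times

$$\delta^2h^DC\sum_{k\ge4}\frac{k^2(2cn/C)^k}{k!}\lesssim\delta^2h^D\frac{n^4}{C^3}.$$

Take $h=\epsilon\min(1,C^3/n^4)^{1/(4s+D)}$ with a small constant $\epsilon$. Then (13) holds and $\delta\asymp\min(1,C^3/n^4)^\gamma$. The three constructions together give the lower bound in Theorem 3.1. □

PROOF OF PROPOSITION 3.3. If $n^4/C^3\to\infty$, then $\bar n\to\infty$ in Lemma A.1 with $k=4$. Proposition 4.2, whose tuning constants do not depend on $d$, gives uniform consistency of $\hat d$.

Conversely, suppose $n^4/C^3$ is bounded along a subsequence. Then $C>n$ eventually. Use the third construction with $\rho=1$, $A_0=\beta x_1$ and $A_1=\beta(x_1+x_2^2)$. With probability tending to one, prior 0 yields a member of the class with $d=1$, and prior 1 a member with $d=2$.

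By (17), levels with at most three observations have identical conditional response laws under the two mixtures. For a level with $k\ge4$ observations, both laws give probability at least $6^{-k}$ to each of $2^k$ outcomes. Let $N$ be the number of observations in such levels, so that $\mathrm EN\lesssim n^4/C^3$. The sum of the two error probabilities of any test is at least the integral of the minimum of the two mixture densities. This integral is at least $\mathrm E\,3^{-N}\ge3^{-\mathrm EN}$, which stays bounded away from zero. No uniformly consistent estimator of $d$ can therefore exist. □
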